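# The Resolution of Compressive Multidimensional Harmonic Retrieval with Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much resolution atomic norm minimization gains when the frequencies of a $d$-dimensional signal are known to lie in a box. Let the array have side $N$ and the box side $W$, and let $N_s\ge C(1+NW)^d$ entries be sampled at random. Then the resolution is of order $W/N_s^{1/d}$, which can be arbitrarily far below the Rayleigh length $1/N$. Above this separation, the frequency-selective semidefinite program recovers all signals, with arbitrary complex gains and no rank condition. Below it, even two sinusoids in the middle of the box are not resolved. For unequal sides we obtain matching bounds in which the resolution is shared among the axes by a water-filling rule. Recovery is stable, and below the Rayleigh length the logarithm of the noise amplification is optimal up to a constant factor.

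## I. Introduction

Estimating the frequencies of a multidimensional (MD) signal from a few samples is a basic task in radar, channel estimation and imaging. Atomic norm (AN) minimization solves it without a grid when the frequencies are separated by a multiple of the Rayleigh length $1/N$, from full data [3] or random samples [4], [5]. A separation of this order is also necessary for the method [6].

Often each frequency coordinate is known to lie in an interval, and frequency-selective (FS) atomic norms use this knowledge. In one dimension, Mishra et al. [7] and Yang and Xie [8] expressed them as semidefinite programs (SDPs). Li, Zhang, Ding and Wang [1] gave an MD relaxation, developed further in [2], and proved that it equals the FS atomic norm when its solution has rank below the shortest side of the array. Their experiments show recovery below the Rayleigh length, improvement as the prior tightens, and success when the rank condition fails.

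However, we know of no theorem that quantifies these effects. The closest result, in [7], uses $3r$ samples for $r$ frequencies in one dimension, but confines each frequency to a very small interval around its true value. Bendory, Dekel and Feuer [9] recover spikes separated in the arccosine metric, which we also use, from a complete set of algebraic moments. The MD method of [10] uses a hierarchy of growing SDPs. The sub-Rayleigh error bounds of [11]–[13] concern full data and do not analyze these convex programs.

In this paper, we find the resolution of the SDP of [1] up to constants depending only on $d$. Under a mild nondegeneracy condition, once the samples outnumber the Rayleigh cells in the box by a constant factor,

$$\text{volume of a resolution cell}\ \asymp\ \frac{\text{volume of the prior box}}{\text{number of samples}} .$$

No logarithmic factor is lost, and the number of recovered sinusoids can be proportional to the number of samples. We also find the shape of the cell. It shows that a tighter prior on one coordinate can improve the resolution in another.

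Section II states the problem. Section III proves the recovery theorem, its converse and the noise lower bound. Section IV derives the resolution law, and Section V concludes.

## II. Problem Formulation

Let $\mathcal I=\prod_{i=1}^d\{0,\dots,N_i-1\}$, $N_D=|\mathcal I|$, $z_i=e^{2\pi\mathrm i f_i}$ and $a(f)=(z^n)_{n\in\mathcal I}$. The signal is

$$x^\star=\sum_{\ell=1}^r\sigma_\ell\,a(f_\ell),\qquad \sigma_\ell\in\mathbb C\setminus\{0\},\quad f_\ell\in\mathbb F .$$

After a modulation, the prior box is $\mathbb F=\prod_i\mathbb F_i$ with $\mathbb F_i=[-W_i/2,W_i/2]$ and $0<W_i\le1$. Put

$$\omega_i=2\sin(\pi W_i/2)\in[2W_i,\pi W_i],\qquad \zeta_i=(z_i-1)/\omega_i .$$

The polynomial that describes $\mathbb F_i$ in [1] is

$$g_i=2\cos2\pi f_i-2\cos\pi W_i=\omega_i^2(1-|\zeta_i|^2).$$

Each index belongs to the sampling set $\Omega$ independently with probability $p=N_s/N_D$, where $1\le N_s\le N_D$. For $n\in\Omega$ we observe $y_n$ with $|y_n-x^\star_n|\le\varepsilon$.

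A vector $x$ acts linearly on Laurent polynomials with exponents in $\mathcal I$ by $x(z^n)=x_n$. Thus $x^\star(\varphi)=\sum_\ell\sigma_\ell\varphi(f_\ell)$. We call $z^n\zeta^\alpha$ a *moment monomial* if $\alpha\ge0$ and $n,n+\alpha\in\mathcal I$. The numbers $x^\star(z^n\zeta^\alpha)$ are moments of the spectrum at the scale of the box.

A $d$-level Toeplitz matrix $T$ defines a functional by $\mathcal L(z^{n-n'})=T_{nn'}$. The matrix $T_{g_i}$ has entries $\mathcal L(g_iz^{n-n'})$ for $n,n'\in\prod_j\{0,\dots,N_j-2\}$. We study

$$
\begin{aligned}
\min_{x,T,t}\quad&\frac{1}{2N_D}\operatorname{Tr}T+\frac t2\\
\text{s.t.}\quad&|x_n-y_n|\le\varepsilon\ \ (n\in\Omega),\qquad
\begin{bmatrix}T&x\\x^H&t\end{bmatrix}\succeq0,\qquad T_{g_i}\succeq0\ \ (1\le i\le d).
\end{aligned}\tag{1}
$$

For $\varepsilon=0$ this is the SDP of [1]. It relaxes the minimization of the FS atomic norm $\|x\|_{\mathcal A(\mathbb F)}$, the least $\sum|\sigma_\ell|$ over decompositions of $x$ with frequencies in $\mathbb F$. In particular,

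$$x=x^\star,\qquad T=\sum_\ell|\sigma_\ell|a(f_\ell)a(f_\ell)^H,\qquad t=\sum_\ell|\sigma_\ell|\tag{2}$$

is feasible and has value $\sum|\sigma_\ell|$. Throughout, $C$ and $c$ denote positive constants depending only on $d$.

## III. Resolution of the FS Atomic Norm SDP

### A. Setup Based on a Water Level

**Definition 1.** Let $b_i=N_iW_i$, the number of Rayleigh cells in $\mathbb F_i$. For a *level* $\lambda>0$, set

$$\kappa_i=\frac{\lambda}{\log(e+\lambda/b_i)},\qquad k_i=\min\{N_i,\max\{b_i,\kappa_i\}\},\qquad D(\lambda)=\prod_ik_i .$$

Fix $0<\delta\le1/3$ and let $\Lambda=\log(N_s/\delta)$. The level is *admissible* if $\kappa_i\ge\Lambda^2$ for all $i$.

Each $k_i$ is continuous and nondecreasing in $\lambda$, and runs from $b_i$ to $N_i$. It plays the role of the dimension of band-limited signals at accuracy $e^{-\lambda}$, in the spirit of [14].

**Definition 2.** Let $\theta_i=\arccos(2f_i/W_i)$. Axis $i$ is *narrow* if $k_i>4b_i$ and *wide* otherwise. The distance $\operatorname{dist}(f,f')$ is the largest of the numbers $k_i|\theta_i-\theta_i'|$ on narrow axes and $N_i|f_i-f_i'|$ on wide axes. Here $|f_i-f_i'|$ is the wrap-around distance.

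A narrow axis has $W_i<1/4$ and $k_i\le\kappa_i$. In all cases,

$$\operatorname{dist}(f,f')\ge\tfrac14\max_i k_i|f_i-f_i'|/W_i.\tag{3}$$

We use four known results.

**(F1)** A univariate trigonometric polynomial of degree $m$ that is nonnegative on $\mathbb F_i$ equals $S_0+g_iS_1$. Here $S_0,S_1$ are sums of squared moduli of polynomials in $z_i$ of degrees at most $m$ and $m-1$ [8, Thm. 3]. A real polynomial of degree $m$ that is nonnegative on $[0,M]$ equals $XS_0+(M-X)S_1$, with sums of squares $S_0,S_1$ of degree at most $m$ [15, §1.21].

**(F2)** Let $V$ be a space of real functions on a finite probability space, and draw $m\ge C\dim V$ independent points. Except with probability $2e^{-cm}$, they meet every set $\{P>0\}$, $P\in V$, of measure at least $1/4$ [16], [17].

**(F3)** Let $\mathcal S$ have measure at least $1/2$ in a finite product probability space. Except with probability $2^{2-s}$, a random point $w$ admits $w',w''\in\mathcal S$ such that $w_j\notin\{w_j',w_j''\}$ for fewer than $s$ coordinates $j$ [18, Thm. 3.1.1].

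**(F4)** If a trigonometric polynomial $q$ of degree $m$ is bounded by $1$ on $[-\phi,\phi]$, where $\phi\le\pi$, then in the interior
$$|q'(t)|\le m\cos(t/2)\big/\sqrt{\sin^2(\phi/2)-\sin^2(t/2)} .$$
This is Videnskii's inequality [19, §5.1].

### B. Exact and Stable Recovery

**Theorem 1.** *There is $C_0=C_0(d)$ with the following property. Suppose that all $N_i\ge C_0$, that $\lambda$ is admissible, and that*

$$N_s\ge\min\{N_D,\ C_0D(\lambda)\}.$$

*With probability at least $1-\delta$, the following hold simultaneously for all signals with $\operatorname{dist}(f_\ell,f_m)\ge C_0$ for $\ell\ne m$.*

1. *If $\varepsilon=0$, then (2) is the unique solution of (1). The atoms in the range of its matrix $T$ are exactly the $a(f_\ell)$.*
2. *For every $\varepsilon\ge0$, every solution $\hat x$ and every moment monomial with all $\alpha_i\le N_i/4$,*

$$|(\hat x-x^\star)(z^n\zeta^\alpha)|\le(1+|\alpha|)^2e^{C_0\lambda}\varepsilon .\tag{4}$$

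Part 1 implies that minimizing the FS atomic norm itself also recovers $x^\star$. Taking $\alpha=0$ in (4) bounds the error on the whole array.

The proof first controls the error by its low-order moments, and then controls those moments by the samples. For a solution $(\hat x,\hat T,\hat t)$, write $h=\hat x-x^\star$.

**Lemma 1.** *There are $C_1,C_2$, depending only on $d$, such that the following holds for all sufficiently large $C_0$ and every $\Omega$. Under the hypotheses of Theorem 1, let $H$ be the maximum of $|h(z^n\zeta^\alpha)|$ over moment monomials with all $\alpha_i\le C_1\kappa_i$. Then every moment monomial with all $\alpha_i\le N_i/4$ satisfies*

$$|h(z^n\zeta^\alpha)|\le(1+|\alpha|)^2e^{C_2\lambda}H.\tag{5}$$

*If $H=0$, the solution is (2), and the range of $T$ is as stated in Theorem 1.*

*Proof.* Within this proof, translate $\mathcal I$ so that it is centered at the origin to within $1/2$. This only changes the phases of the $\sigma_\ell$. Write $X\lesssim Y$ for $X\le e^{C\lambda}Y$. Since $\lambda\ge\Lambda\ge1$ and $D(\lambda)\le N_s$, we have $b_i\lesssim1$. Packing gives $r\le\prod_i(1+\pi k_i)\lesssim1$.

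The first matrix constraint in (1) defines a semi-inner product on the polynomials with exponents in $\mathcal I$ and one further vector $u$:

$$\langle\varphi,\varphi'\rangle=\mathcal L(\varphi\overline{\varphi'}),\qquad\langle\varphi,u\rangle=\hat x(\varphi),\qquad\|u\|^2=\hat t .$$

The Toeplitz structure and $T_{g_i}\succeq0$ give

$$\|z_i^{\pm1}\varphi\|=\|\varphi\|,\qquad\|\zeta_i\varphi\|\le\|\varphi\|.\tag{6}$$

Here all exponents must lie in $\mathcal I$. For the inequality, those of $\varphi$ must also occupy at most $N_j-1$ consecutive values on each axis $j$.

Call a polynomial *tame* if it is a combination of monomials $z^n\zeta^\alpha$ with $|n_i|+\alpha_i\le N_i/8$ and $\alpha_i\le C_1\kappa_i$, whose coefficients have absolute sum at most $e^{C_1\lambda}$. For tame $\varphi,\varphi'$ we have $|h(\varphi)|\lesssim H$ and, by (6), $\|\varphi\varphi'\|\lesssim\|\varphi'\|$.

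*Step 1: interpolating polynomials.* The normalized Fejér kernel

$$F_J(t)=\sum_{|j|<J}\gamma_je^{\mathrm ijt},\qquad\gamma_j=(1-|j|/J)/J,$$

satisfies $F_J(0)=1$ and $0\le F_J(t)\le\min\{1,\pi^2/(Jt)^2\}$ for $|t|\le\pi$. Let $c_1<1$ be a small constant.

- On a wide axis, take $J=\lceil c_1N_i\rceil$ and $v_i=(\sqrt{\gamma_j}\,z_i^j)_{|j|<J}$.
- On a narrow axis, take $J=\lceil c_1k_i\rceil$ and $v_i=(\sqrt{\gamma_j}\cos j\vartheta_i)_{|j|<J}$, where $\vartheta_i=\arccos\xi_i$ and $\xi_i=\sin(2\pi f_i)/\sin(\pi W_i)$. These entries are polynomials in $\xi_i$.

Set $v=\bigotimes_iv_i$ and $\mathcal K(f,f')=v(f')^Hv(f)$. A wide axis contributes the factor $F_J(2\pi(f_i-f_i'))$ to $\mathcal K$. A narrow axis contributes $\frac12[F_J(\vartheta_i-\vartheta_i')+F_J(\vartheta_i+\vartheta_i')]$, and $W_i<1/4$ gives $|d\vartheta_i/d\theta_i|\ge1/\sqrt2$. Hence $\mathcal K(f,f)\ge2^{-d}$ on $\mathbb F$. Also, the $i$th factor is at most $\min\{1,25/(c_1s_i)^2\}$, where $s_i$ is the $i$th term in $\operatorname{dist}(f,f')$.

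Let $G=(\mathcal K(f_\ell,f_m))$. In the coordinates that define $\operatorname{dist}$, partition space into half-open cubes of side $C_0$, one of them centered at $f_\ell$. Each cube contains at most one frequency. So the off-diagonal sum in row $\ell$ is at most $(1+C/(c_1C_0)^2)^d-1$. For large $C_0$ this gives $G\succeq2^{-d-1}I$.

The real-valued polynomials $\psi_\ell=\sum_m(G^{-1})_{\ell m}\mathcal K(\cdot,f_m)$ satisfy $\psi_\ell(f_m)=\delta_{\ell m}$. Define

$$\chi_\ell=\psi_\ell^2,\quad e_{\ell i}=\psi_\ell\,(\zeta_i-\zeta_i(f_\ell)),\quad Y=\sum_\ell\chi_\ell,\quad B=\sum_{\ell,i}|e_{\ell i}|^2,\quad R=Y+B .$$

The coefficients of $\xi_i=\omega_i\zeta_i(1+z_i^{-1})/(2\mathrm i\sin\pi W_i)$ have absolute sum at most $2$. By the Chebyshev recurrence, those of $\cos j\vartheta_i$ have absolute sum at most $5^{|j|}$. Also $\bar\zeta_i=-z_i^{-1}\zeta_i$. Every auxiliary polynomial below is a sum of $\lesssim1$ products of the $\psi_\ell,z_i^{\pm1},\zeta_i,\bar\zeta_i$, with coefficients and number of factors bounded in terms of $d$. All of them are therefore tame if $c_1$ is small and $C_1,C_0$ are large.

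Let $\varphi$ be tame. Since $|v_i|\le1$ on $\mathbb F_i$, applying (F1) one axis at a time gives $\mathcal L(|v|^2|\varphi|^2)\le\|\varphi\|^2$. The vector $(\psi_\ell)$ is the image of $v$ under a constant matrix of squared norm $\|G^{-1}\|\le2^{d+1}$. Together with (6), this yields

$$\mathcal L(R|\varphi|^2)\le M\|\varphi\|^2,\qquad M=2^{d+1}(1+4d).\tag{7}$$

As $R$ is a sum of squared moduli, (F1) then gives

$$\mathcal L(S(R)|\varphi|^2)\ge0\tag{8}$$

for $\varphi\in\{1,e_{\ell i}\}$ and every polynomial $S$ of bounded degree that is nonnegative on $[0,M]$.

*Step 2: a sum-of-squares certificate.* Choose $m_0$ with $M^2(1-1/M)^{m_0}\le1$, and write

$$s(X)=1-(1-X)^2\Big(1-\frac X{2M}\Big)^{m_0}=X\tilde s(X).$$

Then $\tilde s(1)=1$, and on $[0,M]$ we have $0\le s\le1$ and

$$1-s^2\ge2^{-m_0}(1-X)^2,\qquad X\tilde s^2+(1-X)^2\ge c.\tag{9}$$

Let $w_\ell=\bar\sigma_\ell/|\sigma_\ell|$, $P=\sum_\ell w_\ell\chi_\ell$ and $\eta=\tilde s(R)P$. Then $\eta(f_\ell)=w_\ell$, and

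$$1-|\eta|^2=1-s(R)^2+\tilde s(R)^2\Big[(R+Y)B+\sum_{\ell<m}|w_\ell-w_m|^2\chi_\ell\chi_m\Big].$$

By (8) and (9),

$$\mathcal L(1-|\eta|^2)\ge2^{-m_0}\|1-R\|^2+\mathcal L(\tilde s(R)^2RB),$$

and both terms on the right are nonnegative. On the other hand, optimality gives $\hat t+\mathcal L(1)\le2\sum|\sigma_\ell|=2x^\star(\eta)$. Hence

$$\|u-\eta\|^2+\mathcal L(1-|\eta|^2)=\hat t+\mathcal L(1)-2\operatorname{Re}\hat x(\eta)\le2|h(\eta)|\lesssim H .$$

By (7), $\mathcal L((1-R)^2B)\le M\|1-R\|^2\lesssim H$. The second inequality in (9), with (8), now gives $\mathcal L(B)\lesssim H$. Moreover, $1-Y=1-R+\sum\bar e_{\ell i}e_{\ell i}$, and $\eta-P$ is a tame multiple of $1-R$. We conclude that

$$\|e_{\ell i}\|,\quad\|1-Y\|,\quad\|u-\eta\|,\quad\|u-P\|\ \lesssim\ \sqrt H.\tag{10}$$

*Step 3: propagation to the whole array.* Let $\rho(\varphi)=\varphi-\sum_\ell\varphi(f_\ell)\chi_\ell$. Build $z^n\zeta^\alpha$ from $1$ by multiplying first by the factors $\zeta_i$, and then by the factors $z_i^{\pm1}$. Relation (6) applies at every step. Give a factor $\mu$ the weight $\tau_\mu=1$ in the first case and $\tau_\mu=\omega_i$ in the second. The total weight is at most $|\alpha|+\pi\sum b_i\lesssim1+|\alpha|$.

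Put $d_{\mu\ell}=(\mu-\mu(f_\ell))\chi_\ell$. This is $\tau_\mu\psi_\ell e_{\ell i}$ up to a unimodular constant and possibly a factor $z_i^{-1}$. So $\|d_{\mu\ell}\|\lesssim\tau_\mu\sqrt H$. We have

$$\rho(1)=1-Y,\qquad\rho(\mu\varphi)=\mu\rho(\varphi)+\sum_\ell\varphi(f_\ell)d_{\mu\ell}.\tag{11}$$

All the monomials have modulus at most $1$ on $\mathbb F$. Summing over the steps gives

$$\|\rho(z^n\zeta^\alpha)\|\lesssim(1+|\alpha|)\sqrt H.\tag{12}$$

In particular, a tame polynomial that vanishes at all $f_\ell$ has norm $\lesssim\sqrt H$, because $\rho$ fixes it.

Let $\varphi$ be one of $(1-Y)\chi_m$, $d_{\mu\ell}\chi_m/\tau_\mu$, or $\chi_\ell\chi_m$ with $\ell\ne m$. Then $\varphi$, $\varphi\eta$ and $1-|\eta|^2$ are tame and vanish at all frequencies. Therefore

$$|\mathcal L(\varphi)|=\big|\langle\varphi,1-|\eta|^2\rangle+\langle\varphi\eta,\eta-u\rangle+h(\varphi\eta)\big|\lesssim H.\tag{13}$$

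Now put $E_m(\varphi)=\mathcal L(\rho(\varphi)\chi_m)$. By (11),

$$E_m(\mu\varphi)=\mu(f_m)E_m(\varphi)+\mathcal L(\rho(\varphi)d_{\mu m})+\sum_\ell\varphi(f_\ell)\mathcal L(d_{\mu\ell}\chi_m).$$

Use (12), (13) and the Cauchy–Schwarz inequality at each step. For $\varphi=z^n\zeta^\alpha$ this gives $|E_m(\varphi)|\lesssim(1+|\alpha|)^2H$. Then (5) follows from

$$h(\varphi)=\sum_\ell\varphi(f_\ell)h(\chi_\ell)+\langle\rho(\varphi),u-P\rangle+\sum_m\bar w_mE_m(\varphi).$$

Finally, suppose $H=0$. Then $h=0$, and $u-P$ and all $\rho(z^n)$ have norm zero. The $\chi_\ell$ are orthogonal by (13), and $\sigma_\ell=\langle\chi_\ell,P\rangle$ gives $\|\chi_\ell\|^2=|\sigma_\ell|$. Thus $\hat T$ and $\hat t$ are as in (2). If $a(f)$ lies in the span of the $a(f_\ell)$, then $1-Y$ and all $e_{\ell i}$ vanish at $f$. This forces $f=f_\ell$ modulo $1$ for some $\ell$. ∎

To pass to random samples, we combine local polynomial approximation with a Remez inequality, as Kovrijkine did for thick sets [20]. Random sampling of band-limited functions is studied by other methods in [21]. We need the following standard discrete form of the inequality.

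**Lemma 2.** *Let $\mathcal E$ have density at least $\gamma$ in $\prod_i\{0,\dots,L_i-1\}$. Let $P$ have degree less than $K_i\le2^{1-d}\gamma L_i$ in $t_i$. Then*
$$|P(t)|\le C(d,\gamma)^{|K|}\max_{\mathcal E}|P|$$
*for all complex $t$ with $|t_i|\le3L_i$, where $|K|=\sum K_i$.*

*Proof.* For $d=1$, choose $K$ points of $\mathcal E$ with gaps at least $\gamma L/(2K)$. Their Lagrange polynomials have absolute sum at most $(16K/\gamma)^{K-1}/(K-1)!\le(16e/\gamma)^K$ on the disc. In general, at least $\gamma L_1/2$ values of $t_1$ have fibers of density at least $\gamma/2$. Apply induction in these fibers, and then the case $d=1$ in $t_1$. ∎

*Proof of Theorem 1.* Let $A$ be a large constant, to be fixed before $C_0$. Constants without a subscript $A$ do not depend on $A$. Set

$$\beta_i=\min\{b_i,\lambda\},\qquad L_i=\Big\lfloor\min\Big\{\frac{N_i}4,\frac\lambda{W_i}\Big\}\Big\rfloor,\qquad K_i=\Big\lceil\frac{A\lambda}{\log(e+A\lambda/\beta_i)}\Big\rceil .$$

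We have $K_i\ge A\kappa_i/(2+\log A)$. Since $A\lambda/\beta_i\ge A$, we also have $K_i/(2\pi e\beta_i)\ge(e+A\lambda/\beta_i)^{1/2}$ for large $A$. Hence

$$\max\{1,C_1\}\kappa_i<K_i\le2A\kappa_i,\qquad K_i\le\frac{2A\lambda}{\log A},\qquad\Big(\frac{2\pi e\beta_i}{K_i}\Big)^{K_i}\le e^{-A\lambda/2}.\tag{14}$$

Call axis $i$ *regular* if $L_i\ge2^dK_i$, and *saturated* otherwise. On a saturated axis, either $N_i\le CA\kappa_i$ or $1/W_i\le CA$. In both cases

$$N_i\le CAk_i,\qquad1/W_i\le CA(e+\lambda/b_i).\tag{15}$$

On a regular axis,

$$k_iL_i/N_i\ge\kappa_i/8,\qquad\beta_i/4\le\omega_iL_i\le\pi\beta_i.\tag{16}$$

For the first inequality, use $L_i\ge K_i$ if $k_i=N_i$, and $L_i/N_i\ge\frac18\min\{1,\lambda/b_i\}$ otherwise.

*Step 1: the random event.* A *tile* is a subset of $\mathcal I$ that is a point along each saturated axis and an interval $\{jL_i,\dots,(j+1)L_i-1\}$ along each regular axis. Let $V$ be the real polynomials in the regular coordinates with degrees less than $K_i$. A tile $\mathcal Q$ is *good* if every $P\in V$ satisfies $|P|\le\max_{\Omega\cap\mathcal Q}|P|$ on at least half of $\mathcal Q$.

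If $p=1$, all tiles are good. By (15), this covers the case without regular axes when $C_0$ is large. Otherwise $p\ge C_0\prod_ik_i/N_i$, and (14)–(16) give

$$p|\mathcal Q|\ge c_AC_0\prod_{i\text{ regular}}\kappa_i\ge c_A'C_0\max\{\dim V,\Lambda\}.$$

We can couple $\Omega\cap\mathcal Q$ to contain a Poisson number, with mean $p|\mathcal Q|$, of independent uniform points of $\mathcal Q$. Apply (F2) to the sets $\{\pm P>\text{const}\}$. It shows that a tile fails to be good with probability at most $3e^{-cp|\mathcal Q|}$. There are at most $C_AD(\lambda)\le C_AN_s$ tiles. For large $C_0$, all are therefore good with probability at least $1-\delta$. This event does not depend on the signal, and we assume it from now on.

*Step 2: bounding $H$.* Consider a monomial $z^n\zeta^\alpha$ in the definition of $H$. On saturated axes, expand $\zeta_i^{\alpha_i}$ in powers of $z_i$. By (15), this costs a factor of at most $\prod W_i^{-\alpha_i}\le e^{C\lambda\log A}$. So we may assume that $\alpha$ vanishes on those axes, and keep their coordinates fixed.

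Reflecting an axis preserves the family of moment monomials of each order, up to signs. We may thus assume $n_i\le(N_i-1)/2$ on regular axes. The window $\{n+t:0\le t_i<2L_i\}$ then lies in $\mathcal I$. Like every window of this size, it contains a tile $\mathcal Q$.

In each regular coordinate, use Newton's formula

$$z^t=\sum_{j<K}\binom tj\omega^j\zeta^j+\omega^K\zeta^K\sum_{j=0}^{t-K}\binom{t-1-j}{K-1}z^j .$$

The coefficients of the remainder sum to $\binom tK\omega^K\le e^{-A\lambda/2}$, by (14) and (16). All coefficients together sum to at most $(1+\omega)^t\le e^{2\pi\lambda}$. Define

$$P(t)=\sum_{0\le j_i<K_i}h(z^n\zeta^j)\prod_i\binom{t_i}{j_i}\omega_i^{j_i}.$$

Multiply the Newton expansions and apply (5) to the remainder terms. This is allowed because $K_i\le N_i/4$. On the window we obtain

$$|h_{n+t}-P(t)|\le(1+|K|)^2e^{C\lambda-A\lambda/2}H.\tag{17}$$

The forward difference of $P$ of order $\alpha$ at $0$ equals $\omega^\alpha h(z^n\zeta^\alpha)$. It is also an average of $\partial^\alpha P$ over $\prod_i[0,\alpha_i]$. Apply Lemma 2 on $\mathcal Q$ to the real and imaginary parts of $P$, and then Cauchy's estimate with radii $L_i$:

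$$|h(z^n\zeta^\alpha)|\le C^{1+|K|}\prod_i\frac{\alpha_i!}{(\omega_iL_i)^{\alpha_i}}\ \max_{n+t\in\Omega\cap\mathcal Q}|P(t)| .$$

The product is at most $\prod_i(e+4C_1\lambda/\beta_i)^{C_1\kappa_i}\le e^{C\lambda}$. On $\Omega$ we have $|h_n|\le2\varepsilon$. Combining these bounds with (14) and (17) gives

$$H\le e^{CA\lambda/\log A}\big(2\varepsilon+e^{-A\lambda/2}H\big).$$

Fix $A$ so large that the coefficient of $H$ on the right is at most $1/2$. Then $H\le e^{C_A\lambda}\varepsilon$, and Lemma 1 gives both parts. ∎

### C. A Matching Converse

The converse needs a Bernstein inequality on $\mathbb F$ for polynomials with exponents in $\Omega$. We first bound their coefficients. Write $\|q\|_{\mathbb F}=\max_{\mathbb F}|q|$.

**Lemma 3.** *Let $\lambda$ be admissible and $N_s\le8^{-d}D(\lambda)/4$. With probability at least $1-\delta$, every $q=\sum_{n\in\Omega}q_nz^n$ satisfies $\sum_n|q_n|\le e^{C\lambda}\|q\|_{\mathbb F}$.*

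*Proof.* *Step 1: interpolation on $\Omega$.* Regard $\mathcal I$ as a product of cyclic groups. Let $\mathcal N=\{\nu\in\mathbb Z^d:0\le\nu_i<k_i/8\}$, and put

$$v(n)=|\mathcal N|^{-1/2}\big(e^{2\pi\mathrm i\sum_i\nu_in_i/N_i}\big)_{\nu\in\mathcal N}.$$

Let $\Pi$ project onto the span of $v(\Omega)$. The average of $v(n)v(n)^H$ over $\mathcal I$ is $I/|\mathcal N|$, and the law of $\Omega$ is invariant under cyclic shifts. For every $n$, it follows that

$$\mathbb E\|\Pi v(n)\|^2=\mathbb E\operatorname{rank}\Pi/|\mathcal N|\le1/4 .$$

Hence the family $\mathcal S_n$ of sampling sets with $\|\Pi v(n)\|^2\le1/2$ has probability at least $1/2$. For a set in $\mathcal S_n$, put $w=(I-\Pi)v(n)$. The exponential sum $t\mapsto w^Hv(t)/\|w\|^2$ vanishes on that set and equals $1$ at $n$. Its coefficients have absolute sum at most $\sqrt2$.

Let $s=\lceil6\Lambda\rceil$ and $\tau=\delta/(9N_s^2)$. Each of the following statements fails with probability at most $\delta/3$.

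- For every $n\in\Omega$, two members of $\mathcal S_n$ cover all but fewer than $s$ points of $\Omega\setminus\{n\}$. For fixed $n$, failure of this covering has probability at most $2^{2-s}$ by (F3), and is independent of whether $n\in\Omega$. The union bound is $2^{2-s}N_s$.
- Any two points of $\Omega$ have cyclic distance at least $\tau N_i$ in some coordinate $i$. At most $3\tau N_D$ nonzero differences violate this, so the expected number of violating pairs is at most $3\tau N_s^2$.
- We have $|\Omega|\le3N_s/\delta$, by Markov's inequality.

Assume all three. For $n\in\Omega$, multiply the exponential sums of the two covering sets. For each uncovered point $n'$, choose a separating coordinate $i$ and multiply also by

$$\frac{e^{2\pi\mathrm it_i/N_i}-e^{2\pi\mathrm in_i'/N_i}}{e^{2\pi\mathrm in_i/N_i}-e^{2\pi\mathrm in_i'/N_i}} .$$

The result $P_n$ satisfies $P_n(t)=\delta_{nt}$ on $\Omega$. Its coefficients have absolute sum at most $2(2\tau)^{-s}\le e^{C\Lambda^2}$. Its frequencies $\phi$ satisfy $0\le N_i\phi_i\le k_i/4+7\Lambda$.

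*Step 2: moving the frequencies into $\mathbb F$.* If $b_i\ge28\kappa_i$, then already $\phi_i\in\mathbb F_i$. Otherwise $N_i(\phi_i+W_i/2)\le28\kappa_i$. In that case, interpolate $f\mapsto e^{2\pi\mathrm ift_i}$ at $J+1$ equispaced points spanning $\mathbb F_i$, where $J=\lceil C_3\kappa_i\rceil$, and evaluate at $\phi_i$.

For $0\le t_i<N_i$ and large $C_3$, the interpolation error is at most

$$(56\pi\kappa_i)^{J+1}/(J+1)!\le e^{-J}\le e^{-C_3\Lambda^2}.$$

The Lagrange weights do not depend on $t_i$, and have absolute sum at most $(56e\kappa_i/b_i)^J\le e^{CC_3\lambda}$.

Substitute these approximations into $P_n$, and fix $C_3$ large. We obtain complex measures $\mu_n$ on $\mathbb F$, of total variation at most $e^{C\lambda}$, such that

$$\Big|\int z^t\,d\mu_n-\delta_{nt}\Big|\le\frac1{2|\Omega|}\qquad(n,t\in\Omega).$$

Integrating $q$ gives $|q_n|\le e^{C\lambda}\|q\|_{\mathbb F}+\sum_t|q_t|/(2|\Omega|)$. Sum over $n$ and use $|\Omega|\le3e^\lambda$. ∎

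Call a pair $f,f'$ *unresolved* if some $x$ with $\|x\|_{\mathcal A(\mathbb F)}\le1$ agrees with $a(f)-a(f')$ on $\Omega$. The true decomposition has value $2$, so it is then optimal neither for the FS atomic norm program nor for (1).

**Theorem 2.** *There is $c_0=c_0(d)>0$ with the following property. Let $\lambda$ be admissible, and suppose that $N_s\le c_0D(\lambda)$ or $D(\lambda)=N_D$. With probability at least $1-\delta$, every pair in $\mathbb F$ with $\max_ik_i|\theta_i-\theta_i'|\le c_0$ is unresolved.*

*Proof.* Let $q$ have exponents in $\Omega$ and $\|q\|_{\mathbb F}\le1$. Fix all coordinates but the $i$th, and write $q=Q(\theta)$ with $f_i=(W_i/2)\cos\theta$. We show that $|Q'|\le Ck_i$ on the real line.

For $0\le t\le s\le\pi/2$ we have $\sin^2s-\sin^2t\ge(2/\pi^2)(s^2-t^2)\cos t$. With (F4), this gives $|Q'|\le\sqrt2\pi N_i$ for every $\Omega$. That suffices when $k_i=N_i$.

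Otherwise we use Lemma 3. The function $Q$ is entire, is bounded by $1$ on the real line, and satisfies

$$|Q(\theta+\mathrm iy)|\le\exp(C\lambda+\pi b_i\sinh|y|).$$

At $|y|=y_0=\log(e+\lambda/b_i)\ge1$, the exponent is at most $C(\lambda+b_i)$. The three-lines theorem gives

$$\log|Q(\theta+\mathrm iy)|\le C|y|(\lambda+b_i)/y_0\le Ck_i|y|\qquad(|y|\le y_0).$$

Cauchy's estimate with radius $1/k_i\le1$ now gives $|Q'|\le Ck_i$.

By duality, the least FS atomic norm consistent with the samples of $a(f)-a(f')$ is $\sup_q|q(f)-q(f')|$. This is at most $C\sum_ik_i|\theta_i-\theta_i'|$, which is at most $1$ for small $c_0$. ∎

### D. Optimality of the Noise Amplification

The factor $e^{C_0\lambda}$ in (4) reflects the cost of going below the Rayleigh length. The proof uses the classical finite-difference example; see [11].

**Theorem 3.** *Suppose that $C(1+b_i)\le\kappa_i\le N_i$ on some axis $i$, with $C$ sufficiently large, and let $\varepsilon>0$. Even if all entries are observed, no estimator satisfies (4) for all signals of Theorem 1 with $e^{C_0\lambda}$ replaced by a number smaller than $e^{\lambda/(4C_0)}$.*

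*Proof.* Let $J=\lfloor\kappa_i/C_0\rfloor$. For $0\le j\le J$, let $f_j$ have $i$th coordinate $-W_i/2+jW_i/J$ and all other coordinates zero. Axis $i$ is narrow, and these points are $C_0$-separated. Let $x^+$ and $x^-$ be the sums of $2^{1-J}\binom Jja(f_j)$ over even and odd $j$. By the binomial theorem,

$$\|x^+-x^-\|_\infty\le2(\pi b_i/J)^J .$$

By scaling, we may take $\varepsilon=(\pi b_i/J)^J$. The data $(x^++x^-)/2$ are then consistent with both signals.

The polynomial $\prod_{j=1}^J(\zeta_i-\zeta_i(f_j))$ in $\zeta_i$ has absolute coefficient sum at most $2^J$. Its modulus at $f_0$ is at least $J!/J^J\ge e^{-J}$. So $|(x^+-x^-)(\zeta_i^\alpha)|\ge2(4e)^{-J}$ for some $\alpha\le J\le N_i/4$. On one of the two signals, any estimate of this moment errs by at least

$$(4e)^{-J}\ge(1+J)^2\Big(\frac J{16\pi eb_i}\Big)^J\varepsilon .$$

For large $C$, we have $J\ge\kappa_i/(2C_0)$ and $J/(16\pi eb_i)\ge(e+\lambda/b_i)^{1/2}$. The $J$th power is therefore at least $e^{\lambda/(4C_0)}$. ∎

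## IV. The Resolution Law

We now express the results in terms of a given number of samples.

**Corollary 1.** *Suppose that all $N_i\ge C_0$ and that $D(\lambda)=N_s/C_0$ for an admissible $\lambda$. Put $\Delta_i=W_i/k_i$, so that*

$$\prod_i\Delta_i=C_0\operatorname{vol}(\mathbb F)/N_s .$$

*With probability at least $1-2\delta$, the noiseless SDP recovers every signal whose pairs of frequencies satisfy $\max_i|f_i-f_i'|/\Delta_i\ge C$. On the same event, every pair in $\frac12\mathbb F$ with $\max_i|f_i-f_i'|/\Delta_i\le c$ is unresolved.*

*Proof.* The first claim follows from Theorem 1 and (3). For the second, apply Theorem 2 at a level $\lambda'\ge\lambda$ with $D(\lambda')=\min\{N_D,N_s/c_0\}$. By monotonicity,
$$k_i(\lambda')/k_i(\lambda)\le D(\lambda')/D(\lambda)\le C_0/c_0 .$$
On $\frac12\mathbb F$ we have $|\theta_i-\theta_i'|\le3|f_i-f_i'|/W_i$. ∎

For equal sides, admissibility is automatic and the two bounds match up to the boundary of the box.

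**Corollary 2.** *Let $N_i=N$, $W_i=W$ and $C(1+NW)^d\le N_s\le N^d$. With probability at least $1-1/N_s$, the following hold.*

1. *The noiseless SDP recovers every signal whose pairs satisfy $\|\theta-\theta'\|_\infty\ge CN_s^{-1/d}$. A frequency separation of $CWN_s^{-1/d}$ suffices.*
2. *Every pair with $\|\theta-\theta'\|_\infty\le cN_s^{-1/d}$ is unresolved.*

*Proof.* Take $\delta=1/(2N_s)$, and choose $\lambda$ with $\kappa_i=(N_s/C_0)^{1/d}$. For large $C$, this level is admissible and every axis is narrow. Apply Theorems 1 and 2 at the levels used in Corollary 1. ∎

Four consequences help to interpret the phase transitions reported in [1].

*Number of sinusoids.* Corollary 2 allows $r\ge cN_s$. No method can recover all gains on a support with more than $|\Omega|$ points, so this order is optimal. The rank of the SDP solution can be of order $N^d$, whereas [1] requires it to be below $N$.

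*Failure of signal recovery.* Suppose that all $N_j\ge C_0$ and that $k_i\le cN_i$ in Theorem 2. Take a pair in $\frac12\mathbb F$ that differs only on axis $i$, with $k_i|\theta_i-\theta_i'|=c_0$. Theorem 1 with full data and a large level shows that $x^\star=a(f)-a(f')$ has SDP value and atomic norm $2$. Hence, from the samples in $\Omega$, both programs return a wrong signal.

*Onset of the gain.* Suppose that $N_s\le c_0\prod_ib_i$ and all $b_i\ge2\Lambda^2$. The level $\lambda=\min_ib_i$ is then admissible and has $k_i=b_i$. By Theorem 2, the resolution in $\frac12\mathbb F$ cannot beat the Rayleigh length by more than a constant factor, however sparse the signal is.

*Exchange between axes.* Let $d=2$ in Corollary 1, and suppose that $k_1=b_1$. Then
$$\Delta_2=C_0N_1W_1W_2/N_s .$$
Within this regime, halving the delay interval of a radar halves the Doppler resolution length $\Delta_2$, with the same samples and the same Doppler prior.

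## V. Conclusions

We have determined, up to dimensional constants, the resolution of MD-FS atomic norm minimization from random samples. The SDP of [1] attains it at its original size, without a rank condition and for arbitrary gains. A single level $\lambda$ fixes both the resolution on every axis and the logarithm of the noise amplification.

The constants have not been optimized, so the theorems do not give numerical thresholds for small arrays. Theorem 2 concerns the atomic norm, while Theorem 3 applies to all estimators. Priors made of several boxes, and the exact resolution near the ends of a wide axis, are not treated here.
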